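# On false discovery control for subspaces by predictor augmentation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Predictor augmentation appends $r$ artificial noise variables to a $p$-dimensional predictor and infers the order of a dimension reduction from the weight that the eigenvectors put on them. We ask whether this weight also bounds the amount of noise in the selected subspace. For any orthogonally equivariant method, with standard normal noise directions independent of the signal and the response, we give an explicit rule that controls the subspace false discovery rate in finite samples. It needs no consistency, eigenvalue gap or bound on the order, and $r$ may equal one. The direct analogue of the knockoff filter can fail. Our proof rests instead on a comparison inequality between running sums of squares of correlated normal variables and the gamma process. For principal component analysis with white Gaussian noise, the guarantee passes to the ordinary, unaugmented components and needs only an upper bound on the noise variance.

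*Some key words*: Dimension reduction; False discovery rate; Gamma process; Knockoff; Order determination; Predictor augmentation.

## 1. INTRODUCTION

A dimension reduction method usually reports the span of the first few eigenvectors of a matrix $\widehat M$ as an estimate of a signal subspace $\mathcal S$ of dimension $d$. When $p$ is comparable to the sample size $n$, each eigenvector is a mixture of signal and noise. Even the correct order $d$ may then give a subspace that consists mostly of noise.

Taeb et al. (2020) quantified this by the false discovery of a subspace $L$,
$$
\mathrm{FD}(L)=\mathrm{tr}\{P_L(I-P)\},
$$
where $P_L$ and $P$ are the orthogonal projections on $L$ and $\mathcal S$. For coordinate subspaces it is the number of wrongly selected variables. The false discovery rate of an estimate $\widehat L$ is $E\{\mathrm{FD}(\widehat L)/\max(\dim\widehat L,1)\}$.

Three lines of work bear on its control. The first addresses subspaces directly. Taeb et al. (2020) bounded the expected false discovery of a stability selection procedure. Díaz & Chandrasekaran (2024), the closest work to ours, controlled the false discovery rate of principal subspaces. Their guarantee covers several noise ensembles, but it is asymptotic and relies on limit theorems for spiked random matrices.

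The second uses artificial variables to select coordinates or hypotheses. It includes pseudovariables (Wu et al., 2007) and knockoffs (Barber & Candès, 2015), together with the related accumulation tests (Li & Barber, 2017) and simultaneous bounds (Katsevich & Ramdas, 2020). The finite-sample guarantees there come from martingales, which are available because each candidate is either null or non-null.

The third is predictor augmentation. Luo & Li (2021) accumulated the squared lengths of the parts of the eigenvectors that fall on appended noise variables, and combined this sum with the eigenvalues to estimate $d$. Radojičić et al. (2022) and Radojičić & Virta (2025) identified the beta law of a single summand, and the latter treated principal component analysis with $p$ proportional to $n$. These papers establish consistency for a fixed order.

Luo & Li (2021) noted a resemblance between their construction and knockoffs. We ask whether it carries the guarantee for which knockoffs were invented. It does: under their invariance assumptions alone, an affine function of their accumulated sum bounds the false discovery of all leading eigenspaces simultaneously. To our knowledge this gives the first finite-sample control of the false discovery rate in subspace selection. It applies to inverse regression, canonical correlation analysis and independent component analysis as well as to principal components, provided that the noise directions are normal and independent of the signal and the response.

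The martingale argument does not survive the passage to subspaces, as we show in §3. We replace it in §4 by a comparison inequality for Gaussian quadratic forms. Power is studied in §5 and principal component analysis in §6. All proofs are in the Supplementary Material, which follows §7.

## 2. THE IDEA OF COUNTING FALSE DISCOVERIES BY AUGMENTATION

Let $X^*=(X^\intercal,S^\intercal)^\intercal$, where $S\sim N(0,I_r)$ is independent of the predictor $X$ and of the response $Y$, if there is one. Put $N=p+r$ and $\nu=N-d$, and regard $\mathcal S$ as a subspace of the first $p$ coordinates of $\mathbb R^N$. Let $\widehat M^*$ be a symmetric matrix computed from the augmented sample, and $\widehat B=(\widehat\beta_1,\ldots,\widehat\beta_N)$ its eigenvectors in decreasing order of eigenvalue. Signs, and bases of multiple eigenspaces, are chosen uniformly at random. Write $\widehat\beta_{i,S}$ for the last $r$ entries of $\widehat\beta_i$.

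For $L_k=\mathrm{span}(\widehat\beta_1,\ldots,\widehat\beta_k)$ define
$$
V_k=\mathrm{FD}(L_k),\qquad \widehat V_k=\frac Nr\sum_{i=1}^k\|\widehat\beta_{i,S}\|^2\qquad(k=0,\ldots,N). \tag{1}
$$
Up to its factor, $\widehat V_k$ is the eigenvector term in the objective function of Luo & Li (2021).

In practice one deletes the last $r$ coordinates from the vectors of $L_k$. This preserves their inner products with any $b\in\mathcal S$ and shortens them, so the projection of $b$ on the subspace can only lengthen. The false discovery proportion therefore does not increase, and it suffices to study $L_k$.

Let $J$ be the projection on the last $r$ coordinates, and put
$$
K=\widehat B^\intercal(I-P)\widehat B,\qquad \Pi=\widehat B^\intercal J\widehat B .
$$
Then $V_k=\sum_{i\le k}K_{ii}$ and $\widehat V_k=(N/r)\sum_{i\le k}\Pi_{ii}$. Our only standing assumption is that, given $K$ and the eigenvalues of $\widehat M^*$,
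$$
\text{the range of }\Pi\text{ is a uniformly distributed }r\text{-dimensional subspace of the range of }K. \tag{2}
$$
Call $\widehat M^*$ orthogonally equivariant if rotating every observed predictor by an orthogonal $O$ turns it into $O\widehat M^*O^\intercal$, in distribution if the method is randomized.

**LEMMA 1.** *Assumption (2) holds in each of the following cases.*

*(i) The law of $O\widehat M^*O^\intercal$ is the same for all orthogonal $O$ that fix $\mathcal S$ pointwise. This is so if $\widehat M^*$ is orthogonally equivariant and the components of the observed predictors orthogonal to $\mathcal S$ are independent standard normal vectors, independent of the components in $\mathcal S$ and of the responses.*

*(ii) The observations are independent and identically distributed, $n>N$, and an unknown nonsingular affine map takes $X$ to $(\xi,\eta)$, where $\xi\in\mathbb R^d$ has a density and $\eta$ is standard normal and independent of $(\xi,Y)$. The augmented sample is standardized by centring and Gram–Schmidt orthogonalization, with $S$ last, before an orthogonally equivariant method is applied. Here $\mathcal S$ consists of the coefficient vectors whose scores are linear in the centred sample of $\xi$.*

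The first condition in (i) follows from the invariance assumptions (9) and (10) of Luo & Li (2021). Case (ii) allows an unknown mean and covariance matrix in sliced inverse regression, directional regression, canonical correlation analysis and fourth order blind identification. In that case $K_{ii}$ is one minus the sample $R^2$ of the $i$th reduced predictor on $\xi$. For regression with a normal predictor, $\mathcal S$ corresponds to the central subspace and the link is arbitrary.

Under (2), $E(\widehat V_k\mid K)=(N/\nu)V_k\ge V_k$. Thus $\widehat V_k$ is a conservative estimate of the false discovery for each fixed $k$, however inaccurate $\widehat M^*$ is. The difficulty is that $k$ will be chosen where $\widehat V_k$ looks small.

## 3. A MOTIVATING SPECIAL CASE

Suppose that each eigenvector is pure signal or pure noise, so that $K$ is diagonal with entries zero and one. If $N$ is large relative to $d$, $r$ and $k$, the increments of $\widehat V_k$ at the noise positions are nearly independent $\chi^2_r/r$ variables. Then $\widehat V_k$ is close to a random walk observed at time $V_k$, as in an accumulation test. The knockoff filter suggests selecting the order
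$$
\max\{k:\ c+\widehat V_k\le qk\} \tag{3}
$$
for a target level $q$ and a suitable constant $c$. Throughout, the maximum of an empty set of orders is zero.

For general $K$ two things change. An eigenvector with noise content $K_{ii}$ adds $K_{ii}$ to $V_k$, while its increment has variance about $2K_{ii}^2/r$, so the variance is no longer proportional to $V_k$. The increments are also dependent. The first change alone defeats (3).

**THEOREM 1.** *For every $r\ge1$, $q\in(0,1)$ and $c\ge0$, there are a regression model with standard normal predictor and a randomized orthogonally equivariant $\widehat M^*$ for which (2) holds but the false discovery rate of rule (3) exceeds $q$.*

The example is artificial and the excess is small. It shows, however, that no constant offset makes the knockoff argument valid for subspaces.

## 4. THE AUGMENTATION FILTER

Although $\widehat V_k$ need not behave like a random walk, its maxima are dominated by those of one. In the next result $K$ need not be a projection, and chi-squared variables may have fractional degrees of freedom.

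**THEOREM 2.** *Let $z_1,\ldots,z_r$ be independent $N(0,K)$ vectors in $\mathbb R^N$, where $K$ and $I-K$ are positive semi-definite. Let $Q_k=\sum_{j\le r}\sum_{i\le k}z_{ji}^2$, and let $C_k$ be the sum of $k$ independent chi-squared variables with $rK_{11},\ldots,rK_{kk}$ degrees of freedom. Then, for all constants $a_0,\ldots,a_N$,*
$$
E\max_{0\le k\le N}(a_k-Q_k)\le E\max_{0\le k\le N}(a_k-C_k).
$$
*The same holds with $a_k+Q_k$ and $a_k+C_k$.*

Equality holds when $K$ is a diagonal projection. The sequence $C_k$ is a gamma process observed at times proportional to $\sum_{i\le k}K_{ii}$, so the off-diagonal entries of $K$ have disappeared. Chaining, as used for ordered smoothers by Kneip (1994), bounds such maxima up to constants. A rule with a stated level needs the constants themselves, and Theorem 2 supplies them.

**THEOREM 3.** *Under (2), for all $r\ge1$, $c>0$ and $t\ge0$,*

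*(i)* $\displaystyle E\max_k\Big\{V_k-\Big(1+\frac1{rc}\Big)(c+\widehat V_k)\Big\}\le0$;

*(ii)* $\displaystyle \mathrm{pr}\Big\{V_k\le\Big(1+\frac{1+t}{rc}\Big)(c+\widehat V_k)\ \text{ for all }k\Big\}\ge1-e^{-t}$;

*(iii)* $\displaystyle E\max_k\frac{V_k}{c+\widehat V_k}\le1+\frac2{rc}$.

*These statements also hold conditionally on $K$ and the eigenvalues of $\widehat M^*$.*

Part (ii) is a subspace counterpart of the bounds of Katsevich & Ramdas (2020). Part (iii) leads to our estimator. Define
$$
U_k=\Big(1+\frac2{rc}\Big)(c+\widehat V_k),\qquad \widehat k=\max\{k:\ U_k\le qk\}. \tag{4}
$$
We call (4) the augmentation filter. Since $V_{\widehat k}/\widehat k\le qV_{\widehat k}/U_{\widehat k}$ whenever $\widehat k\ge1$, part (iii) gives the following.

**COROLLARY 1.** *Under (2), the false discovery rate of $L_{\widehat k}$ is at most $q$. Moreover, $E(V_{k'}/U_{k'})\le1$ for an order $k'$ chosen from the data in any way.*

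The second statement attaches an error bound to the estimator of Luo & Li (2021) based on one augmentation, or to an order picked from a scree plot.

For a given value of $\widehat V_k$, the best $c$ would give $U_k=\{\widehat V_k^{1/2}+(2/r)^{1/2}\}^2$. This suggests $c=(2qk_0/r)^{1/2}$, where $k_0\ge1$ is a guess of the order. The guess may use the eigenvalues of $\widehat M^*$, and a poor guess affects only the power.

The constant in (i) is the best possible, and that in (iii) is within a factor of two of the best.

**PROPOSITION 1.** *Fix $r\ge1$ and $\zeta\in(0,1)$. If $1/(rc)$ in Theorem 3(i), or $2/(rc)$ in Theorem 3(iii), is replaced by $\zeta/(rc)$, the statement fails for some $c$ and $p$. This happens when $d=0$, for every method satisfying (2).*

## 5. POWER IN HIGH-DIMENSIONAL SETTINGS

An oracle that knows $\mathcal S$ and uses the same eigenvectors would select $k(q)=\max\{k:V_k\le qk\}$. The true discovery $k-V_k$ is nondecreasing in $k$, so a larger order is at least as powerful. In the following theorem all quantities other than the three levels may vary along the sequence.

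**THEOREM 4.** *Fix $0<q'<q<q''<1$. Suppose that (2) holds, $d/N\to0$, $rc\to\infty$, and $k(q')/c\to\infty$ in probability. Then*
$$
\mathrm{pr}\{k(q')\le\widehat k\le k(q'')\}\to1 .
$$

A suitable sequence $c$ exists whenever $r\,k(q')\to\infty$ in probability. If the oracle order is positive and bounded, $r$ may thus grow arbitrarily slowly. If it diverges, a single augmentation variable is enough. This matters because every added variable makes the dimension reduction itself harder.

One may prefer to balance false and missed discoveries equally, through the loss
$$
\ell(k)=\|P_{L_k}-P\|_F^2=d-k+2V_k .
$$
Substituting $\widehat V_k$ for $V_k$ gives a criterion with no tuning constant.

**THEOREM 5.** *Under (2), any minimizer $\widetilde k$ of $2\widehat V_k-k$ over $0\le k\le N$ satisfies*
$$
\{E\ell(\widetilde k)\}^{1/2}\le\Big\{\frac{N+d}{N-d}\,E\min_k\ell(k)\Big\}^{1/2}+\frac4{r^{1/2}} .
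$$

This is a finite-sample inequality. It remains informative when $d$ cannot be estimated consistently and the best order is much smaller than $d$.

## 6. ADJUSTMENT FOR PRINCIPAL COMPONENT ANALYSIS

Let the $n\times p$ data matrix be
$$
\mathbb X=\Theta+\sigma G, \tag{5}
$$
where $G$ has independent standard normal entries, $\Theta$ is a fixed matrix of any rank, and $\mathcal S$ is its row space. The normal spiked covariance model is covered by conditioning on the factor scores. An unknown mean is removed by an orthogonal transformation of the rows, at the cost of one row.

Corollary 1 applies if we augment with noise of standard deviation $\sigma$, but this has three drawbacks. The noise level must be known. The guarantee concerns the augmented components rather than the usual ones. Finally, it does not permit averaging over repeated augmentations, as Luo & Li (2021) recommend, since each repetition gives a different subspace. Two monotonicity properties remove all three.

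Let $v_1,\ldots,v_p$ be the ordered right singular vectors of $\mathbb X$, with a uniformly random basis of the null space if $p>n$. Put $m=\min(n,p)$.

**LEMMA 2.** *Under (5), the conditional expectation of $\|Pv_i\|^2$ given the singular values of $\mathbb X$ is nonincreasing in $i$.*

**LEMMA 3.** *Fix $\mathbb X$ of rank $m$, an $n\times r$ matrix $\mathbb S$, and $k\le m$. The statistic $\widehat V_k$ computed from the right singular vectors of $(\mathbb X,\tau\mathbb S)$ is nondecreasing in $\tau$, over those $\tau>0$ at which $L_k$ is unique.*

Let $\tau>0$ be any function of the singular values of $\mathbb X$. Draw independent standard normal matrices $\mathbb S_1,\ldots,\mathbb S_s$, and let $\overline V_k$ be the average of the statistics $\widehat V_k$ computed from the matrices $(\mathbb X,\tau\mathbb S_j)$. For a constant $c>0$, define
$$
\overline k=\max\Big\{k\le m:\ \Big(1+\frac2{rc}\Big)(c+\overline V_k)\le qk\Big\}.
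$$

**THEOREM 6.** *Under (5), for all $n$, $p$, $r$, $s$ and $\Theta$, the false discovery rate of the ordinary principal subspace $\mathrm{span}(v_1,\ldots,v_{\overline k})$ is at most $q+\mathrm{pr}(\tau<\sigma)$.*

For example, let $\tau^2$ be $\|\mathbb X\|_F^2$ divided by the lower $\delta$-quantile of $\chi^2_{np}$. Since $\|\mathbb X\|_F^2/\sigma^2$ is noncentral chi-squared, $\mathrm{pr}(\tau<\sigma)\le\delta$. Running the rule at level $q-\delta$ then controls the false discovery rate at $q$, with no knowledge of $\sigma$, the rank or the signal strengths.

Little is lost when $\tau$ is accurate. Given $\mathbb X$, the Kullback–Leibler divergence between the augmentations at scales $\tau$ and $\sigma$ is of order $nrs(\tau/\sigma-1)^2$ for $\tau$ near $\sigma$. When this tends to zero in probability, the rule behaves as if $\sigma$ were known.

## 7. DISCUSSION

We have verified (2) only through rotational invariance of the noise, and we make no claim for non-normal noise directions or for sparse methods, which are not orthogonally equivariant. In particular, Theorem 6 does not cover the other noise ensembles that Díaz & Chandrasekaran (2024) treat asymptotically. When $d$ is proportional to $N$ the filter remains valid, but is conservative by the factor $N/\nu$.

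We do not know whether the constant two in Theorem 3(iii) can be lowered to one. The paper is theoretical and reports no numerical experiments.

## SUPPLEMENTARY MATERIAL

### S1. Proof of Lemma 1

(i) Let $O$ be uniform on the group fixing $\mathcal S$ pointwise, independently of everything else. Then $O\widehat B$ has the law of $\widehat B$, jointly with the eigenvalues. This substitution leaves $K$ unchanged and turns $\Pi$ into $\widehat B^\intercal O^\intercal JO\widehat B$. The range of $O^\intercal JO$ is uniform in $\mathcal S^\perp$, which gives (2). Under the stated sufficient condition, each such rotation preserves the law of the augmented sample.

(ii) Let $\mathcal A\subset\mathcal X\subset\mathcal W$ be the subspaces of $\mathbb R^n$ spanned by the centred samples of $\xi$, $X$ and $X^*$. The standardized sample is, up to scale, an orthonormal basis of $\mathcal W$ whose last $r$ vectors span $\mathcal W\ominus\mathcal X$. By equivariance, the conditional law of the eigenvalues and of the score vectors of the $\widehat\beta_i$ depends only on $\mathcal W$ and the responses. In the basis of score vectors, $K$ and $\Pi$ are the projections on $\mathcal W\ominus\mathcal A$ and $\mathcal W\ominus\mathcal X$.

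Condition on the samples of $\xi$ and $Y$. The $\nu$ columns of $(\eta,S)$, projected off $\mathcal A$ and the constant vector, are independent standard normal vectors in a space of dimension $n-1-d$. Hence the nested pair $\mathcal X\ominus\mathcal A\subset\mathcal W\ominus\mathcal A$ is uniformly distributed. Given $\mathcal W$ as well, $\mathcal W\ominus\mathcal X$ is therefore uniform in $\mathcal W\ominus\mathcal A$. □

### S2. Proof of Theorem 2

We interpolate along the Laguerre semigroup. The principle that a semigroup which preserves convexity yields a comparison of diffusions is familiar; see El Karoui et al. (1998). The point specific to running maxima is Step 2.

After rescaling, we must show that $EF(x)\le EF(G_\alpha)$, where
$$
F(x)=\max_k\Big(a_k-\sum_{i\le k}x_i\Big),\qquad x_i=\frac12\sum_jz_{ji}^2,\qquad \alpha_i=\frac{rK_{ii}}2 .
$$
Here $G_b$ has independent gamma entries with shapes $b_i$ and unit scale, an entry of shape zero being zero.

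*Step 1: the interpolation.* For $0\le t<1$ and $y\in[0,\infty)^N$, put $\rho=t/(1-t)$. Let $D$ have independent Poisson entries with means $\rho y_i$, and define
$$
u_t(y)=EF\{(1-t)G_{\alpha+D}\}.
$$
Then $u_0=EF(G_\alpha)$. Since $F$ is Lipschitz, $Eu_t(x)\to EF(x)$ as $t\uparrow1$.

Write $h(b)=EF\{(1-t)G_b\}$ and $\Delta_ih(b)=h(b+e_i)-h(b)$. Differentiating the Poisson weights gives
$$
\partial_iu_t=\rho\,E\Delta_ih(\alpha+D),\qquad \partial_i\partial_lu_t=\rho^2E\Delta_i\Delta_lh(\alpha+D). \tag{6}
$$
Differentiating the gamma densities gives $\partial_th(b)=-(1-t)^{-1}\sum_ib_i\Delta_ih(b)$. Combining these with $E\{D_if(D)\}=\rho y_iEf(D+e_i)$, we obtain
$$
-t\,\partial_tu_t=\sum_i\{y_i\,\partial_i^2u_t+(\alpha_i-y_i)\,\partial_iu_t\}. \tag{7}
$$
The derivatives in (6) are bounded in $y$, locally uniformly in $t$. This justifies the interchanges of derivative and expectation below.

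*Step 2: $u_t$ is convex.* Raising a shape by one adds an independent exponential variable to that entry. By (6), it suffices to show that for each fixed $w$ the matrix
$$
H_{il}=E\{F(w+\varepsilon e_i+\varepsilon'e_l)-F(w+\varepsilon e_i)-F(w+\varepsilon'e_l)+F(w)\}
$$
is positive semi-definite, where $\varepsilon,\varepsilon'$ are independent exponential variables with a common mean. By scaling we take the mean to be one.

Let $b_k=a_k-\sum_{i\le k}w_i$ and $g_i=\max_kb_k-\max_{k<i}b_k$, so that $g_1\ge\cdots\ge g_N\ge0$. Adding $\varepsilon'$ to coordinate $l$ lowers $F$ by $\min(\varepsilon',g_l)$, whose mean is $1-e^{-g_l}$. For $i\le l$, first adding $\varepsilon$ to coordinate $i$ changes $g_l$ to $g_l'=\min\{g_l,(g_i-\varepsilon)_+\}$. Hence, for $i\le l$,
$$
H_{il}=Ee^{-g_l'}-e^{-g_l}=\int_0^{g_l}e^{-v}\,\mathrm{pr}(g_l'<v)\,dv=\int_0^{g_l}e^{-v}e^{-(g_i-v)}dv=g_le^{-g_i}.
$$
Since $g\mapsto ge^g$ is increasing, for all $i$ and $l$ this reads
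$$
H_{il}=e^{-g_i}e^{-g_l}\min(g_ie^{g_i},g_le^{g_l}).
$$
This is the covariance matrix of the variables $e^{-g_i}W(g_ie^{g_i})$, where $W$ is a standard Brownian motion. It is therefore positive semi-definite.

*Step 3: monotonicity in $t$.* Gaussian integration by parts gives
$$
E\{(x_i-\alpha_i)\,\partial_iu_t(x)\}=\frac12\sum_j\sum_lE\{z_{ji}K_{il}z_{jl}\,\partial_i\partial_lu_t(x)\}.
$$
Substituting into (7),
$$
-t\,\frac d{dt}Eu_t(x)=\frac12\sum_jE\sum_{i,l}z_{ji}(I-K)_{il}z_{jl}\,\partial_i\partial_lu_t(x).
$$
The inner sum is the trace of a product of two positive semi-definite matrices, so it is nonnegative. Thus $Eu_t(x)$ is nonincreasing in $t$, and $EF(x)\le EF(G_\alpha)$.

For the second assertion, write $a_k+Q_k=Q_N+a_k-(Q_N-Q_k)$. Apply the first assertion with the coordinates reversed, and use $EQ_N=EC_N$. □

### S3. Proof of Theorem 3

Condition on $K$ and the eigenvalues. The vectors $z_1,\ldots,z_r$ of Theorem 2 span a uniform $r$-dimensional subspace of the range of $K$, which by (2) we may take to be the range of $\Pi$. By rotational invariance $E(\sum_jz_jz_j^\intercal\mid\Pi)$ is a constant multiple of $\Pi$, and taking traces shows that the constant is $\nu$. Therefore
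$$
E(Q_k/r\mid\Pi)=(\nu/N)\widehat V_k\le\widehat V_k. \tag{8}
$$

For $\theta>0$ put $a=1/(1+\theta/r)$, and define
$$
Z_\theta=\max_k(aV_k-\widehat V_k),\qquad Z_\theta'=\max_k(aV_k-C_k/r).
$$
For $y\ge0$, $\max(Z_\theta,y)$ is a maximum of the same form with the term for $k=0$ raised to $y$. So (8), Jensen's inequality and Theorem 2 give $E(Z_\theta-y)_+\le E(Z_\theta'-y)_+$.

The inequality $\log(1+u)\ge2u/(2+u)$ implies $(r/2)\log(1+2\theta/r)\ge a\theta$. Hence $\exp\{\theta(aV_k-C_k/r)\}$ is a supermartingale starting at one, and $\mathrm{pr}(Z_\theta'\ge y)\le e^{-\theta y}$. Consequently
$$
E(Z_\theta-y)_+\le e^{-\theta y}/\theta\qquad(y\ge0). \tag{9}
$$

Part (i) is (9) with $y=0$ and $\theta=1/c$.

For (ii) take $\theta=(1+t)/c$. The event in (ii) fails exactly when $Z_\theta>c$. Passing from (9) to a tail bound in the usual way (Bentkus, 2004),
$$
\mathrm{pr}(Z_\theta>c)\le\theta\,E(Z_\theta-c+1/\theta)_+\le e^{1-\theta c}=e^{-t}.
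$$

By (ii), the maximum in (iii) is stochastically at most $1+(1+\varepsilon)/(rc)$, with $\varepsilon$ standard exponential. This proves (iii). □

### S4. Proof of Proposition 1

When $d=0$ we have $V_k=k$. As $N\to\infty$, $(\widehat V_k)$ converges in finite-dimensional distributions to a random walk $T_k$ with $\chi_r^2/r$ steps. By Fatou's lemma it suffices to treat suprema over all $k\ge0$ for this walk.

As $c\to\infty$, Donsker's theorem shows that $(k-T_k)/c$ at $k=\lfloor c^2t\rfloor$ converges to a Brownian motion $W_t$ with variance $2t/r$. For $\lambda,y>0$ we have $\mathrm{pr}\{\sup_t(W_t-\lambda t)>y\}=e^{-r\lambda y}$. By Fatou's lemma,
$$
\liminf_{c\to\infty}\frac1cE\sup_k\Big\{k-\Big(1+\frac\zeta{rc}\Big)(c+T_k)\Big\}\ge E\sup_t\Big(W_t-\frac{\zeta t}r\Big)-1=\frac1\zeta-1>0 .
$$
Similarly, since $\sup_kk/(c+T_k)\ge1$ by the law of large numbers,
$$
\liminf_{c\to\infty}c\,E\Big(\sup_k\frac k{c+T_k}-1\Big)\ge E\sup_t\frac{W_t-1}t=\frac1r>\frac\zeta r .\qquad\square
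$$

### S5. Proof of Theorem 1

*Reduction to independent increments.* Let $\kappa_1,\kappa_2,\ldots\in[0,1]$, with exactly $d$ of them less than one. Take $Y=B^\intercal X$, where $B$ has $d$ orthonormal columns, and let $n\ge N$. Least squares recovers $B$ exactly and equivariantly.

Let the method draw a uniform orthonormal basis of $\mathcal S^\perp$ and set
$$
\widehat\beta_i=(1-\kappa_i)^{1/2}b_i+\kappa_i^{1/2}w_i .
$$
Each index uses, as needed, its own column $b_i$ of $B$ and its own vector $w_i$ of that basis. When the basis is exhausted, $\widehat B$ is completed at random. Giving these vectors fixed decreasing eigenvalues defines an equivariant $\widehat M^*$, and Lemma 1(i) applies.

Let $T$ be the order (3). Since $V_T\ge T-d$ and $\widehat V_T\le qT$, inequality (9) with $a>q$ shows that $T$ is tight as $N\to\infty$. Any fixed number of increments of $\widehat V_k$ converge jointly to independent variables $\kappa_i\chi_r^2/r$. It is thus enough to make the false discovery rate exceed $q$ in this independent model.

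*The example.* Fix $\rho\in(q,1)$ and a large integer $h$. Choose $\kappa_i$ to be

- zero for $i\le(1-q/\rho)h$;
- then $\rho$ up to $i=2h$;
- then one up to $i=3h$;
- then zero up to the first later index $h'$ with $V_{h'}\le qh'$;
- and one thereafter.

Then $h'/h$ tends to some $\gamma>3$. The sequence $\Delta_k=V_k-qk$ crosses zero upwards within $O(1)$ of $h$, returns to $O(1)$ at $h'$, and then rises. All its slopes are bounded away from zero.

Put $W_k=V_k-\widehat V_k$, so that $T$ is the last $k$ with $W_k\ge\Delta_k+c$. The pair $h^{-1/2}(W_h,W_{h'})$ converges to a centred normal pair $(Z_1,Z_2)$ with
$$
\mathrm{var}(Z_1)=\mathrm{cov}(Z_1,Z_2)=2\rho q/r,\qquad\mathrm{var}(Z_2)=2\rho'q\gamma/r,
$$
where $\rho'=\lim\sum_{i\le h'}\kappa_i^2/\sum_{i\le h'}\kappa_i>\rho$.

By Bernstein's inequality, the following hold outside an event of probability $o(h^{-1})$. First, $|W_k|\le\max(k,h)^{2/3}$ for all $k$, so $T$ lies within $O(h^{2/3})$ of $h$ or of $h'$. Second, $W_k$ varies by at most $h^{2/5}$ on each of these two windows.

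On this event, for a constant $A$, $T$ is in the second window if $W_{h'}>Ah^{2/5}$ and in the first if $W_{h'}<-Ah^{2/5}$. The defining inequality holds at $T$ and fails at $T+1$. Hence $\Delta_T/T=W_j/j+O(h^{-3/5})$, where $j\in\{h,h'\}$ is the centre of the window containing $T$.

The normalized pair has bounded second moments. So $h^{1/2}$ times the excess of the false discovery rate over $q$ converges to
$$
E\{\gamma^{-1}Z_21(Z_2>0)+Z_11(Z_2<0)\}=\gamma^{-1}(1-\rho/\rho')\,E(Z_2)_+>0 .\qquad\square
$$

### S6. Proofs of Theorems 4 and 5

*Theorem 4.* Theorem 3(ii) with $t=(rc)^{1/2}$ gives $V_{\widehat k}\le q''\widehat k$ with probability tending to one, and then $\widehat k\le k(q'')$.

For the other bound let $k=k(q')$, which is a function of $K$. By (8), given $K$, the variable $(\nu/N)\widehat V_k$ has mean $V_k$ and variance at most
$$
\frac2r\sum_{i,l\le k}K_{il}^2\le\frac{2V_k}r .
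$$
Since $rk\to\infty$ in probability and $\nu/N\to1$, we get $\widehat V_k/k\le q'+o_P(1)$. Hence $U_k/k\le q'+o_P(1)$, and $\widehat k\ge k$ with probability tending to one. □

*Theorem 5.* For every $\theta>0$ and every $k$ we have $V_k-\widehat V_k\le Z_\theta+\theta V_k/r$. Also $V_k\le\ell(k)$, because $k-V_k\le d$. Put $R=E\ell(\widetilde k)$. Using (9) and optimizing over $\theta$ gives
$$
E(V_{\widetilde k}-\widehat V_{\widetilde k})\le2(R/r)^{1/2}.
$$
Let $k^*$ be the smallest minimizer of $\ell$, a function of $K$. By the definition of $\widetilde k$ and the identity $E(\widehat V_k\mid K)=(1+d/\nu)V_k$,
$$
R\le E(d-k^*+2\widehat V_{k^*})+4(R/r)^{1/2}\le(1+2d/\nu)E\ell(k^*)+4(R/r)^{1/2}.
$$
Solving this quadratic inequality for $R^{1/2}$ gives the result. □

### S7. Proof of Lemma 2

We must show that $E\{(\|Pv_i\|^2-\|Pv_{i+1}\|^2)\phi\}\ge0$ for each bounded nonnegative function $\phi$ of the singular values. With $P$ fixed, this expectation is continuous in $\Theta$. We may therefore assume that $\Theta$ has $m$ distinct positive singular values, and that $P$ projects on its first $d$ right singular vectors.

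Let $\mathbb X_t=\Theta+W_t$ for $0\le t\le\sigma^2$, where $W$ is a matrix Brownian motion. Its $m$ singular values $s_i$ never collide, and never vanish unless $n=p$ (Bru, 1989, 1991). If $n=p$, we let the last one change sign. Put $\lambda_i=s_i^2$, with $s_i=0$ for $i>m$.

Expressing $dW$ in the current singular bases gives another matrix Brownian motion $B$. Itô's formula yields
$$
ds_i=dB_{ii}+\Big(\frac{|n-p|}{2s_i}+\sum_{j\le m,\,j\ne i}\frac{s_i}{\lambda_i-\lambda_j}\Big)dt\qquad(i\le m).
$$
The coefficients are locally Lipschitz, so the path of the singular values is determined by the diagonal of $B$. For $i\le m$,
$$
dv_i=\sum_{j\ne i}\frac{s_i\,dB_{ij}+s_j\,dB_{ji}}{\lambda_i-\lambda_j}\,v_j-\frac12\sum_{j\ne i}a_{ij}v_i\,dt,\qquad a_{ij}=\frac{\lambda_i+\lambda_j}{(\lambda_i-\lambda_j)^2}.
$$
Set $a_{ij}=0$ when $i,j>m$.

The off-diagonal entries of $B$ are independent of its diagonal. Let $f_i(t)$ be the expectation of $\|Pv_i(t)\|^2$ given the whole diagonal path. The $f_i$ with $i>m$ are equal, and $\sum_if_i=d$. Given the diagonal the $a_{ij}$ are bounded, so the stochastic integrals have conditional mean zero, and
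$$
f_i'=\sum_{j\ne i}a_{ij}(f_j-f_i),\qquad f_i(0)=1(i\le d).
$$
This is the one-particle eigenvector moment flow of Bourgade & Yau (2017).

The differences $\delta_i=f_i-f_{i+1}$, for $i\le\min(m,p-1)$, satisfy a linear system. The coefficient of $\delta_l$ in $\delta_i'$ is
$$
\sum_{j\le l}(a_{ij}-a_{i+1,j})\quad(l<i),\qquad\sum_{j>l}(a_{i+1,j}-a_{ij})\quad(l>i).
$$
Both are nonnegative, because $(x+y)/(x-y)^2$ increases in $x$ on $[0,y)$ and decreases on $(y,\infty)$. A linear system with continuous coefficients that are nonnegative off the diagonal preserves the nonnegative orthant. Since $\delta_i(0)\ge0$ for all $i$, we get $\delta_i(\sigma^2)\ge0$. Taking expectations given the final singular values completes the proof. □

### S8. Proofs of Lemma 3 and Theorem 6

*Lemma 3.* Let $\psi(t)$ be the logarithm of the product of the $k$ largest singular values of $(\mathbb X,e^t\mathbb S)$. This product is the spectral norm of the $k$th compound matrix. Hence
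$$
\psi(t)=\max_{\|w\|=1}\frac12\log\sum_Ie^{2tn_I}\langle w,c_I\rangle^2 ,
$$
where $I$ ranges over sets of $k$ columns of $(\mathbb X,\mathbb S)$, $c_I$ is their exterior product, and $n_I$ is the number of them taken from $\mathbb S$. As a maximum of convex functions, $\psi$ is convex. Where $L_k$ is unique, first-order perturbation gives $\psi'(t)=\sum_{i\le k}\|\widehat\beta_{i,S}\|^2$, which is therefore nondecreasing. □

*Theorem 6.* Choose a full singular value decomposition $\mathbb X=A\Sigma R^\intercal$ uniformly at random, with $R=(v_1,\ldots,v_p)$. The matrices $A^\intercal\mathbb S_j$ are standard normal and independent of $(A,\Sigma,R)$. Let $\mathcal F$ be generated by these matrices and $\Sigma$. By the random signs and Lemma 2,
$$
E(R^\intercal PR\mid\mathcal F)=\mathrm{diag}(f_1,\ldots,f_p),\qquad f_1\ge\cdots\ge f_p\ge0 .
$$

Let $V_{k,j}$ and $\widehat V_{k,j}$ be the quantities (1) for the matrix $(\mathbb X,\sigma\mathbb S_j)$, augmented at the true noise level. They satisfy Theorem 3 by Lemma 1(i). For every $u>0$,
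$$
(\mathbb X,u\mathbb S_j)=A\,(\Sigma,uA^\intercal\mathbb S_j)\,\mathrm{diag}(R,I_r)^\intercal .
$$
So $\widehat V_{k,j}$, $\overline V_k$ and $\overline k$ are $\mathcal F$-measurable. So is the projection $\Gamma$ on the first $k$ right singular vectors of $(\Sigma,\sigma A^\intercal\mathbb S_j)$, which is almost surely unique for $k\le m$.

Write $V_k^0$ for the false discovery of $\mathrm{span}(v_1,\ldots,v_k)$. The diagonal entries of $\Gamma$ lie in $[0,1]$ and sum to $k$. Therefore
$$
E(k-V_{k,j}\mid\mathcal F)=\sum_{i\le p}f_i\Gamma_{ii}\le\sum_{i\le k}f_i=E(k-V_k^0\mid\mathcal F). \tag{10}
$$

On the event $\tau\ge\sigma$, Lemma 3 gives $\overline V_k\ge s^{-1}\sum_j\widehat V_{k,j}$ almost surely. Using in turn the convexity of $y\mapsto1/(c+y)$, inequality (10) and Theorem 3(iii),
$$
E\frac{V^0_{\overline k}\,1(\tau\ge\sigma)}{c+\overline V_{\overline k}}\le\frac1s\sum_jE\frac{V^0_{\overline k}}{c+\widehat V_{\overline k,j}}\le\frac1s\sum_jE\frac{V_{\overline k,j}}{c+\widehat V_{\overline k,j}}\le1+\frac2{rc}.
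$$
By the definition of $\overline k$, the event $\tau\ge\sigma$ thus contributes at most $q$ to the false discovery rate. Its complement contributes at most its probability. □

## REFERENCES

BARBER, R. F. & CANDÈS, E. J. (2015). Controlling the false discovery rate via knockoffs. *The Annals of Statistics* **43**, 2055–2085.

BENTKUS, V. (2004). On Hoeffding's inequalities. *The Annals of Probability* **32**, 1650–1673.

BOURGADE, P. & YAU, H.-T. (2017). The eigenvector moment flow and local quantum unique ergodicity. *Communications in Mathematical Physics* **350**, 231–278.

BRU, M.-F. (1989). Diffusions of perturbed principal component analysis. *Journal of Multivariate Analysis* **29**, 127–136.

BRU, M.-F. (1991). Wishart processes. *Journal of Theoretical Probability* **4**, 725–751.

DÍAZ, M. & CHANDRASEKARAN, V. (2024). Controlling the false discovery rate in subspace selection. *arXiv:2404.09142*.

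EL KAROUI, N., JEANBLANC-PICQUÉ, M. & SHREVE, S. E. (1998). Robustness of the Black and Scholes formula. *Mathematical Finance* **8**, 93–126.

KATSEVICH, E. & RAMDAS, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *The Annals of Statistics* **48**, 3465–3487.

KNEIP, A. (1994). Ordered linear smoothers. *The Annals of Statistics* **22**, 835–866.

LI, A. & BARBER, R. F. (2017). Accumulation tests for FDR control in ordered hypothesis testing. *Journal of the American Statistical Association* **112**, 837–849.

LUO, W. & LI, B. (2021). On order determination by predictor augmentation. *Biometrika* **108**, 557–574.

RADOJIČIĆ, U., LIETZÉN, N., NORDHAUSEN, K. & VIRTA, J. (2022). Order determination for tensor-valued observations using data augmentation. *arXiv:2207.10423*.

RADOJIČIĆ, U. & VIRTA, J. (2025). Dimension estimation in PCA model using high-dimensional data augmentation. *arXiv:2502.04220*.

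TAEB, A., SHAH, P. & CHANDRASEKARAN, V. (2020). False discovery and its control in low rank estimation. *Journal of the Royal Statistical Society: Series B* **82**, 997–1027.

WU, Y., BOOS, D. D. & STEFANSKI, L. A. (2007). Controlling variable selection by the addition of pseudovariables. *Journal of the American Statistical Association* **102**, 235–243.
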